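# A Short Proof of Two Convergence Results for Inexact Infinite Products of Non-Expansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a sequence of non-expansive mappings from a subset $K$ of a metric space into the space. Suppose that any two exact orbits which start at the same time and remain in $K$ approach each other. Zaslavski proved that two inexact orbits then approach each other as well, provided that their errors are summable and that balls of a fixed radius about their points lie in $K$. We derive this theorem, and its version for weak convergence, from a single one-step inequality for a Lyapunov function.

**Keywords:** inexact orbit; infinite product; Lyapunov function; non-expansive mapping; summable errors

**MSC:** 47H09; 47H10; 54E35

## 1. Introduction

Since Banach's contraction principle [1], iteration has been a basic way of computing fixed points, and it is natural to ask which convergence properties survive computational errors. For non-expansive self-mappings and summable errors, Butnariu, Reich and Zaslavski obtained such stability results for powers of one mapping [2] and for infinite products [3].

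Zaslavski [4] considered mappings which are defined only on a subset $K$ and may take values outside it. He showed that if exact orbits in $K$ approach each other, then so do inexact orbits which have summable errors and stay uniformly inside $K$. The additional difficulty is that an exact orbit used for comparison may leave $K$, after which it is undefined.

This note gives a shorter proof of both theorems of [4], with no added hypotheses. We attach one number to a pair of points: the sum of their distances from the two inexact orbits and of all the errors still to come. An exact step cannot increase this number. That fact keeps the comparison orbits in $K$ and also gives the final estimate. The proof uses no lemma and no outside result.

## 2. Preliminaries

In a metric space $(X,\rho)$, the closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$. The prototype for the results below is the following theorem of [2], quoted only as background.

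**Theorem 1.** *Let $A$ be a non-expansive self-mapping of a complete metric space $(X,\rho)$ whose iterates converge at every point. Then every sequence $\{x_t\}_{t=0}^\infty\subset X$ with $\sum_t\rho(x_{t+1},Ax_t)<\infty$ converges to a fixed point of $A$.*

Our proof combines two known ideas.

The first is to compare an inexact orbit with the exact orbit started at one of its late points. It is used in [2–4] and discussed by Bargetz, Reich and Zalas [5]. It also underlies the work of Passty [6] and the almost-orbits of Miyadera and Kobayasi [7]. Our final passage to the limit is the usual one in that theory; the closest instance we know is Proposition 28(i) of Alvarez and Peypouquet [8]. That proposition does not contain Theorem 2 below. It concerns self-mappings, requires the Lipschitz constants of the products to tend to zero, and takes closeness to restarted orbits as a hypothesis.

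The second idea is to make an almost decreasing sequence monotone by adding the tail of the error series. This is a standard device for quasi-Fejér sequences, on which see Combettes [9]. We apply it to both orbits at once, and use a sublevel set of the resulting function to control the domain.

## 3. A Convergence Result in a Metric Space

Let $K$ be a non-empty subset of a metric space $(X,\rho)$, and let $\mathcal A$ consist of the mappings $S:K\to X$ such that

$$\rho(Su,Sv)\le\rho(u,v),\qquad u,v\in K. \tag{1}$$

Given a sequence $T=\{T_t\}_{t=1}^\infty$ in $\mathcal A$, an *exact orbit of $T$ from time $n$* is a sequence $\{u_t\}_{t=n}^\infty\subset K$ with $u_{t+1}=T_{t+1}u_t$ for all $t\ge n$. Let $\mathcal R$ be a family of sequences in $\mathcal A$ such that:

(a) if $T\in\mathcal R$ and $n\ge1$, then $\{T_{n+t}\}_{t=1}^\infty\in\mathcal R$;

(b) if $\{u_t\}$ and $\{v_t\}$ are exact orbits of the same $T\in\mathcal R$ from time $0$, then $\rho(u_t,v_t)\to0$.

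By (a), property (b) applies equally to two exact orbits from any time $n$.

The following is Theorem 2 of [4]. There $X$ is also assumed complete and $K$ closed, but neither that proof nor ours uses these assumptions.

**Theorem 2.** *Let $T\in\mathcal R$, and let $\Delta,\Delta_1,\Delta_2,\dots$ be positive numbers with*

$$\sum_{j=1}^\infty\Delta_j<\infty. \tag{2}$$

*Let $\{x_t\}_{t=0}^\infty$ and $\{y_t\}_{t=0}^\infty$ be sequences in $K$ such that, for all $t\ge0$,*

$$\rho(x_{t+1},T_{t+1}x_t)\le\Delta_{t+1},\qquad \rho(y_{t+1},T_{t+1}y_t)\le\Delta_{t+1}, \tag{3}$$

$$B(x_t,\Delta)\cup B(y_t,\Delta)\subset K. \tag{4}$$

*Then $\rho(x_t,y_t)\to0$.*

## 4. Proof of Theorem 2

For $t\ge0$ and $u,v\in X$, put

$$s_t=2\sum_{j>t}\Delta_j,\qquad V_t(u,v)=\rho(u,x_t)+\rho(v,y_t)+s_t .$$

If $V_t(u,v)\le\Delta$, then $u,v\in K$ by (4), and (1), (3) and the triangle inequality give

$$V_{t+1}(T_{t+1}u,T_{t+1}v)\le\rho(u,x_t)+\rho(v,y_t)+2\Delta_{t+1}+s_{t+1}=V_t(u,v). \tag{5}$$

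By (2), $V_n(x_n,y_n)=s_n\le\Delta$ for all large $n$. For such $n$, iterating (5) from $(u_n,v_n)=(x_n,y_n)$ yields exact orbits $\{u_t\}_{t\ge n}$ and $\{v_t\}_{t\ge n}$ in $K$ with $V_t(u_t,v_t)\le s_n$. Hence

$$\rho(x_t,y_t)\le\rho(u_t,v_t)+V_t(u_t,v_t)\le\rho(u_t,v_t)+s_n,\qquad t\ge n.$$

Since $\rho(u_t,v_t)\to0$ by (a) and (b), we get $\limsup_t\rho(x_t,y_t)\le s_n$. Let $n\to\infty$. ∎

## 5. A Weak Convergence Result

Now let $X$ be a normed space with $\rho(u,v)=\|u-v\|$, and keep the definitions of $K$, $\mathcal A$ and exact orbits. Suppose that $\mathcal R$ satisfies (a) and, in place of (b):

(b′) if $\{u_t\}$ and $\{v_t\}$ are exact orbits of the same $T\in\mathcal R$ from time $0$, then $u_t-v_t\to0$ weakly.

For a closed subset $K$ of a Banach space, the next statement is Theorem 3 of [4].

**Theorem 3.** *Let $\mathcal R$ satisfy (a) and (b′), and let $T\in\mathcal R$. If positive numbers $\Delta,\Delta_1,\Delta_2,\dots$ and sequences $\{x_t\}_{t=0}^\infty,\{y_t\}_{t=0}^\infty\subset K$ satisfy (2)–(4), then $x_t-y_t\to0$ weakly.*

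## 6. Proof of Theorem 3

The orbits $\{u_t\}_{t\ge n}$ and $\{v_t\}_{t\ge n}$ of Section 4 were obtained from (1)–(4) alone. For $f\in X^*$ with $\|f\|\le1$, they satisfy

$$|f(x_t-y_t)|\le|f(u_t-v_t)|+V_t(u_t,v_t)\le|f(u_t-v_t)|+s_n,\qquad t\ge n.$$

By (a) and (b′), $\limsup_t|f(x_t-y_t)|\le s_n$. Let $n\to\infty$. ∎

## 7. Conclusions

Both theorems of [4] follow from inequality (5). The only earlier proofs we know for mappings $K\to X$ are those of [4]. There, each comparison orbit is built by its own induction, which carries a growing partial sum of errors. That sum is compared with an auxiliary $\epsilon$, and $\epsilon$ with $\Delta$, to keep the orbit in $K$. The two estimates are then combined beyond a second threshold index, and the construction is repeated for weak convergence.

The theorems are Zaslavski's, and comparison with restarted orbits remains the underlying principle. Indeed, the bound $V_t(u_t,v_t)\le s_n$, written out, is the sum of estimates (11) and (14) of [4]. The simplification lies in how that bound is obtained and used. Because $V_t$ already includes the future errors, the condition $V_t\le\Delta$ reproduces itself at each step, whatever the starting time. The two inductions therefore reduce to iterating one inequality, and the running sums, the auxiliary $\epsilon$ and the second threshold are no longer needed.

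## References

1. Banach, S. Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales. *Fund. Math.* **1922**, *3*, 133–181.
2. Butnariu, D.; Reich, S.; Zaslavski, A.J. Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces. In *Fixed Point Theory and Its Applications*; Yokohama Publishers: Yokohama, Japan, 2006; pp. 11–32.
3. Butnariu, D.; Reich, S.; Zaslavski, A.J. Stable convergence theorems for infinite products and powers of nonexpansive mappings. *Numer. Funct. Anal. Optim.* **2008**, *29*, 304–323.
4. Zaslavski, A.J. Two convergence results for inexact infinite products of non-expansive mappings. *Axioms* **2023**, *12*, 88.
5. Bargetz, C.; Reich, S.; Zalas, R. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. *arXiv* **2017**, arXiv:1703.07803.
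6. Passty, G.B. Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. *Houston J. Math.* **1981**, *7*, 103–110.
7. Miyadera, I.; Kobayasi, K. On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces. *Nonlinear Anal.* **1982**, *6*, 349–365.
8. Alvarez, F.; Peypouquet, J. Asymptotic almost-equivalence of abstract evolution systems. *arXiv* **2009**, arXiv:0904.2157.
9. Combettes, P.L. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier: Amsterdam, The Netherlands, 2001; pp. 115–152.
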